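\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Short Proofs for Multiparty Equality\\ over Point-to-Point Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liang and Vaidya showed that three fully connected nodes can test equality of their $k$-bit inputs with fewer than $1.840k+7.755$ bits, if any one node is allowed to report a mismatch. We prove this bound, with smaller constants, by a three-message protocol whose correctness is one inclusion between two sets of equal size. We also give a direct proof of their edge coloring description of three-node protocols. All protocols are deterministic and follow a fixed schedule.
\end{abstract}

\section{Introduction}\label{sec:intro}
Each of $n\ge2$ nodes holds a value $x_i\in[M]=\{1,\dots,M\}$. The multiparty equality (MEQ) problem asks how much the nodes must communicate to evaluate
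\[
EQ(x_1,\dots,x_n)=
\begin{cases}
0&\text{if }x_1=\dots=x_n,\\
1&\text{otherwise.}
\end{cases}
\]
We write $C_{AD}(n,M)$ for the least cost over private links when it suffices for some node to notice a mismatch. Precise definitions are in Sections~\ref{sec:model} and~\ref{sec:problem}. Logarithms are to base 2.

\subsection{Multiparty Equality}
In the two-party model of Yao~\cite{Yao}, no deterministic protocol for equality improves on sending a whole input. Liang and Vaidya~\cite{LV} found that three nodes can do better than sending two whole inputs. They gave a binary protocol $P$ for $k$-bit inputs with
\begin{equation}\label{eq:LV}
C(P)<1.840k+7.755\qquad(k\ge1).
\end{equation}
Their construction starts from a table for six input values, whose verification is left to the reader. It then rewrites the inputs in base 6 and applies the table to each digit.

Their Theorem~1 identifies three-node protocols with distance-2 edge colorings of bipartite graphs, and it yields $C_{AD}(3,6)=\log27$. Its proof takes four lemmas. These reverse transmissions one at a time, reorder the schedule and remove the dependence on received symbols, and then derive the conditions on the graph and on the coloring.

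The asymptotics were settled later: $C_{AD}(n,2^k)=nk/2+o(k)$ for fixed $n$. This appears in Alon, Efremenko and Sudakov~\cite{AES}, who attribute the case $n=3$ to Brody. Their proof takes a version of Behrend's progression-free sets~\cite{Behrend}, builds from it a host graph of Ruzsa--Szemer\'edi type~\cite{RS}, and represents inputs by subgraphs of the host. Recent work on local broadcast~\cite{ER} uses the same host graphs.

\subsection{The Proofs in This Report}
We reprove both principal results of~\cite{LV}, relying on no outside result.
\begin{itemize}
\item Theorem~\ref{thm:main} gives (\ref{eq:LV}) for every $k\ge1$ and lowers the leading coefficient to $1.793$. The nodes cut their bit strings in two. They compare the halves, the sum of the halves, and the number of places where the halves differ. The proof needs no table, change of input base, auxiliary graph or progression-free set. It is in Section~\ref{sec:main}, which uses only the definitions.
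\item Theorem~\ref{thm:color} is the edge coloring theorem. Instead of transforming a protocol step by step, we read the colored graph from its runs on equal inputs. One induction (Lemma~\ref{lm:normal}) does the work.
\end{itemize}
We also recover $C_{AD}(3,6)=\log27$. Section~\ref{sec:n} adds a compact derivation of the asymptotic bound of~\cite{AES} for fully connected networks.

Several ingredients are borrowed. Labeling a pair by its sum goes back to~\cite{RS}. The closest construction is Protocol~1 of Alon and Shraibman~\cite{AS}, in the number-on-the-forehead model, which recognizes the midpoint of two integer vectors by comparing Euclidean distances; see also~\cite[Section~2]{GJ}. Our observation is that on bit vectors the errors missed by the sum all change the distance in the same direction. So the distance is needed on one link only, and counting replaces geometry. Catching one-directional errors with a count is the idea of Berger codes~\cite{Berger}. Lemma~\ref{lm:normal} is the standard cut-and-paste argument~\cite{KN}, which \cite{LV} and \cite{AES} apply to one cut at a time, applied here to all links at once. A two-party analogue appears in~\cite{BBLPS}.

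\section{Models}\label{sec:model}
We use the model of~\cite{LV}. The network is synchronous, and every two nodes share a private link. A protocol $P$ is a finite sequence of steps, each with a sender and a recipient fixed in advance. The symbol sent is a function of the sender's input and of the symbols it has received so far. If $\Sigma_l$ is the set of symbols that can occur in step $l$, the cost of $P$ is
\[
C(P)=\sum_l\log|\Sigma_l|.
\]
A protocol is \emph{binary} if every symbol is a bit. A symbol with $S$ possible values can be sent as $\lceil\log S\rceil$ bits.

\section{Problem Definitions}\label{sec:problem}
After the last step, each node outputs a bit determined by its input and the symbols it received. A protocol solves MEQ-AD$(n,M)$ (``anyone detects'') if all outputs are 0 exactly when all inputs are equal. It solves MEQ-CD$(n,M)$ (``centralized detect'') if node $n$ outputs $EQ(x_1,\dots,x_n)$. The least costs are $C_{AD}(n,M)$ and $C_{CD}(n,M)$.

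An MEQ-CD protocol solves MEQ-AD if the other nodes output 0, and every node can send its input to node $n$. Hence
\begin{equation}\label{eq:trivial}
C_{AD}(n,M)\le C_{CD}(n,M)\le(n-1)\log M.
\end{equation}
When $n=3$ we call the nodes A, B and C.

\section{Reducing MEQ-AD Protocols to Comparisons}\label{sec:normal}
Give each link $\{i,j\}$ a map $s_{ij}=s_{ji}$ from $[M]$ to a finite set $\Sigma_{ij}$. Call these maps \emph{sound} if
\begin{equation}\label{eq:sound}
s_{ij}(x_i)=s_{ij}(x_j)\ \text{ for all }i<j
\quad\Longrightarrow\quad x_1=\dots=x_n.
\end{equation}
Sound maps define a \emph{comparison protocol}: for all $i<j$, node $i$ sends $s_{ij}(x_i)$ to node $j$, and a node outputs 1 exactly when some received symbol differs from its own value of the same map. This solves MEQ-AD at cost at most $\sum_{i<j}\log|\Sigma_{ij}|$, with equality if the maps are onto. In the language of~\cite{LV}, it is individual-input-determined and partially ordered. The following lemma shows that no other kind of protocol is cheaper.

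\begin{lemma}\label{lm:normal}
If $P$ solves MEQ-AD$(n,M)$, then there are sound maps with $\prod_{i<j}|\Sigma_{ij}|=2^{C(P)}$.
\end{lemma}

\begin{proof}
Let $R(x)$ be the run of $P$ in which every input is $x$. Let $s_{ij}(x)$ list the symbols exchanged between $i$ and $j$ in $R(x)$, and let $\Sigma_{ij}$ be the product of the sets $\Sigma_l$ over the steps on that link. Then $\prod|\Sigma_{ij}|=2^{C(P)}$.

Suppose $s_{ij}(x_i)=s_{ij}(x_j)$ on every link, and run $P$ on $(x_1,\dots,x_n)$. We claim that each node $i$ receives exactly what it receives in $R(x_i)$. If this holds before a step in which $i$ sends to $j$, then $i$ sends the same symbol as in $R(x_i)$. Since $s_{ij}(x_i)=s_{ij}(x_j)$, this is also the symbol of that step in $R(x_j)$. The claim follows by induction. So each node $i$ outputs 0, as it does in $R(x_i)$. Since $P$ is correct, the inputs are equal.
\end{proof}

Apply (\ref{eq:sound}) to inputs that are all equal except at node $i$. It shows that the maps on the links at $i$ together distinguish any two values, so
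\begin{equation}\label{eq:node}
\prod_{j\ne i}|\Sigma_{ij}|\ge M.
\end{equation}
Multiplying over $i$ gives the lower bound $C_{AD}(n,M)\ge\frac n2\log M$ of~\cite{LV}.

\section{MEQ-AD$(3,6)$}\label{sec:six}
Identify the six values with the permutations of $(1,2,3)$. Nodes A and B compare first entries, A and C compare second entries, and B and C compare third entries.

Suppose the comparisons succeed, with common values $a,b,c$. Any two of these occupy different positions in one node's permutation, so they are distinct. Thus $(a,b,c)$ is a permutation. It agrees with each input in two positions, and therefore equals each input.

This gives $C_{AD}(3,6)\le\log27$, and $h$ repetitions give $C_{AD}(3,6^h)\le h\log27$. Up to the names of the symbols, the protocol is the one tabulated in~\cite{LV}. Appendix~\ref{app:color} shows that it is optimal for six values.

\section{MEQ-AD$(3,2^k)$}\label{sec:main}
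Let $d=\lceil k/2\rceil$. Each node appends a zero to its $k$-bit input if $k$ is odd, and cuts the result into halves $u,v\in\{0,1\}^d$. Let $D(u,v)=\{j:u_j\ne v_j\}$. The protocol has three messages, each computed from the sender's own input.
\begin{center}
\begin{tabular}{|c|l|}
\hline
A to B & $u$ and the number $|D(u,v)|$\\
\hline
A to C & $v$\\
\hline
B to C & the integer vector $u+v\in\{0,1,2\}^d$\\
\hline
\end{tabular}
\end{center}
A node outputs 1 exactly when a message it receives differs from the one its own input would give.

\begin{theorem}\label{thm:main}
For every $k\ge1$, this protocol $P$ solves MEQ-AD$(3,2^k)$. With its messages written in binary, it satisfies both
\[
C(P)<1.793k+\log(k+3)+2.8
\qquad\text{and}\qquad
C(P)<1.835k+7.505.
\]
In particular, {\rm(\ref{eq:LV})} holds.
\end{theorem}

\begin{proof}
Equal inputs pass every check. Conversely, if every check passes, then A, B and C hold $(u,v)$, $(u,v')$ and $(u',v)$, where $u+v'=u'+v$. That is,
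\[
u-v=u'-v'.
\]
A nonzero difference of two bits determines both bits. So $v'_j=v_j$ for all $j\in D(u,v)$, which gives $D(u,v)\subseteq D(u,v')$. Node B has checked that these sets have the same size, so they are equal. Hence $v'=v$, and then $u'=u$.

The number of bits sent is
\[
2d+\lceil d\log3\rceil+\lceil\log(d+1)\rceil<d\log12+\log(d+1)+2.
\]
The first bound follows from $d\le(k+1)/2$ and $\log12<3.585$. For the second, $\log t\le t$ gives $\log(d+1)\le\log12+(d+1)/12$. Therefore
\[
C(P)<(d+1)\bigl(\log12+\tfrac1{12}\bigr)+2<3.67\cdot\frac{k+3}{2}+2=1.835k+7.505.\qedhere
\]
\end{proof}

The first bound is below $2k$ at $k=40$ and grows more slowly from there. So $C(P)<2k$ for all $k>39$, the range stated in~\cite{LV}. For arbitrary $M\ge2$, taking $k=\lceil\log M\rceil$ gives $C_{AD}(3,M)<1.835\log M+9.34$.

\section{MEQ-AD$(n,2^k)$}\label{sec:n}
Larger digits, with a squared length as the checksum, give the optimal leading coefficient. The result and the underlying construction belong to~\cite{AES}. As in~\cite{AS}, we use Behrend's sphere argument directly on vectors, so neither a progression-free set nor a host graph has to be built. Theorems~\ref{thm:main} and~\ref{thm:color} do not depend on this section.

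\begin{proposition}
For $n\ge3$ and $k\ge1$,
\[
\frac{nk}2\le C_{AD}(n,2^k)\le\frac{nk}2+O\bigl(n\sqrt{k\log n}+n\log n\bigr).
\]
\end{proposition}

\begin{proof}
The lower bound is in Section~\ref{sec:normal}. Let $d=\lceil\sqrt{k/\log n}\,\rceil$ and $q=2^{\lceil k/(2d)\rceil}$. After padding, read each input as two vectors $u,v\in\{0,\dots,q-1\}^d$. For $t=0,\dots,n-1$, nodes $t$ and $t+1$ compare $u+tv$ and $\|v\|^2$, where node 0 means node $n$.

Let node $i$ hold $(u_i,v_i)$, and suppose all comparisons succeed. Let $y_t$ be the vector on which nodes $t$ and $t+1$ agree. Then $y_i-y_{i-1}=v_i$ for $1\le i<n$, while $y_{n-1}-y_0=(n-1)v_n$. So $v_1+\dots+v_{n-1}=(n-1)v_n$. Since the $v_i$ have equal length,
\[
\sum_{i=1}^{n-1}\|v_i-v_n\|^2=2(n-1)\|v_n\|^2-2\langle v_1+\dots+v_{n-1},\,v_n\rangle=0.
\]
Thus the $v_i$ are equal, and the comparisons then force the $u_i$ to be equal.

Each of the $n$ messages has at most $(nq)^d\,dq^2$ values. By the choice of $d$ and $q$, it takes $k/2+O(\sqrt{k\log n}+\log n)$ bits.
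\end{proof}

\section{The MEQ-CD Problem}
In a comparison protocol, node 1 receives nothing and always outputs 0. So node $n$ learns the answer once nodes $2,\dots,n-1$ send it their output bits. By Lemma~\ref{lm:normal},
\[
C_{CD}(n,M)\le C_{AD}(n,M)+n-2,
\]
as in~\cite{LV}. Likewise, one more bit from B to C turns the protocol of Theorem~\ref{thm:main} into a protocol for MEQ-CD$(3,2^k)$.

\section{Conclusion}
Three nodes can beat the trivial cost $2k$ because, once the halves and their sum have been compared, any remaining error enlarges one set, and a count detects this. General protocols reduce to comparisons because their runs on equal inputs already supply sound maps. The exact value of $C_{AD}(n,M)$ for general $n$ and $M$ is not determined here.

\begin{thebibliography}{99}
\bibitem{AES} N.~Alon, K.~Efremenko and B.~Sudakov. Testing equality in communication graphs. \emph{IEEE Trans. Inform. Theory} 63(11):7569--7574, 2017. arXiv:1605.01658.

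\bibitem{AS} N.~Alon and A.~Shraibman. Algorithmic number on the forehead protocols yielding dense Ruzsa--Szemer\'edi graphs and hypergraphs. arXiv:2001.00387, 2020.

\bibitem{Behrend} F.~A. Behrend. On sets of integers which contain no three terms in arithmetical progression. \emph{Proc. Nat. Acad. Sci. USA} 32:331--332, 1946.

\bibitem{Berger} J.~M. Berger. A note on error detection codes for asymmetric channels. \emph{Information and Control} 4:68--73, 1961.

\bibitem{BBLPS} J.~Bri\"et, H.~Buhrman, D.~Leung, T.~Piovesan and F.~Speelman. Round elimination in exact communication complexity. arXiv:1812.09290.

\bibitem{ER} L.~Esperet and J.-F. Raymond. Multiparty equality in the local broadcast model. arXiv:2510.09143, 2025.

\bibitem{GJ} W.~T. Gowers and B.~Janzer. Generalizations of the Ruzsa--Szemer\'edi and rainbow Tur\'an problems for cliques. arXiv:2003.02754, 2020.

\bibitem{KN} E.~Kushilevitz and N.~Nisan. \emph{Communication Complexity}. Cambridge University Press, 1997.

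\bibitem{LV} G.~Liang and N.~Vaidya. Multiparty equality function computation in networks with point-to-point links. arXiv:1010.5497, 2010. Conference version in \emph{SIROCCO 2011}, 258--269. Our references are to the technical report.

\bibitem{RS} I.~Z. Ruzsa and E.~Szemer\'edi. Triple systems with no six points carrying three triangles. \emph{Colloq. Math. Soc. J\'anos Bolyai} 18:939--945, 1978.

\bibitem{Yao} A.~C. Yao. Some complexity questions related to distributive computing. In \emph{STOC 1979}, 209--213.
\end{thebibliography}

\appendix
\section{MEQ-AD$(3,M)$ as an Edge Coloring Problem}\label{app:color}
Call two edges of a graph \emph{close} if they meet, or if some edge meets both. A \emph{distance-2 coloring} gives different colors to any two distinct close edges.

The next statement is Theorem~1 of~\cite{LV}. We separate its two directions to make explicit the role of unused vertices and colors, which add nothing to the cost of a protocol.

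\begin{theorem}\label{thm:color}
Consider simple bipartite graphs with sides $U,V$, exactly $M$ edges, and a distance-2 coloring with colors from a set $W$.
\begin{enumerate}
\item Every protocol $P$ for MEQ-AD$(3,M)$ gives such a graph with $|U||V||W|=2^{C(P)}$.
\item Every such graph gives a protocol $P$ for MEQ-AD$(3,M)$ with $2^{C(P)}\le|U||V||W|$. Equality holds if no vertex is isolated and every color is used.
\end{enumerate}
In every such graph, each of $|U||V|$, $|U||W|$ and $|V||W|$ is at least $M$. Moreover, $C_{AD}(3,M)$ is the minimum of $\log(|U||V||W|)$ over these graphs.
\end{theorem}

\begin{proof}
Three maps $a=s_{AB}$, $b=s_{AC}$, $c=s_{BC}$ from $[M]$ to $U,V,W$ are the same thing as a colored bipartite multigraph with edge set $[M]$: edge $x$ joins $a(x)$ to $b(x)$ and has color $c(x)$. Soundness reads
\[
a(x)=a(y),\quad b(x)=b(z),\quad c(y)=c(z)\quad\Longrightarrow\quad x=y=z.
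\]
For $y=z$, this says that there are no parallel edges. For $y\ne z$, it says that $y$ and $z$ have different colors whenever some edge $x$ joins the $U$-end of one to the $V$-end of the other. Since $x$ may be $y$ or $z$, such an edge exists exactly when $y$ and $z$ are close.

So the maps are sound if and only if the graph is simple and the coloring is distance-2. Part~1 is now Lemma~\ref{lm:normal}, and part~2 is the comparison protocol. Together they give the formula for $C_{AD}(3,M)$. The three inequalities are~(\ref{eq:node}).
\end{proof}

The exact values now follow by the same count as in~\cite{LV}. Rename the nodes so that $|U|\le|V|\le|W|$. If $|U||V|=M$, the graph is complete bipartite and all its edges are close. Then $|W|\ge M$, so $|U||V||W|\ge M^2$.

Otherwise $|U||V|>M$. According as $|U|$ is 1, 2 or at least 3, the product $|U||V||W|$ is at least $49$, $32$ or $27$ when $M=6$, and at least $25$, $18$ or $27$ when $M=4$. Together with Section~\ref{sec:six} and~(\ref{eq:trivial}), this gives
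\[
C_{AD}(3,6)=\log27,\qquad C_{AD}(3,4)=C_{CD}(3,4)=4.
\]

\end{document}
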